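\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{hyperref}

\newtheorem{mytheorem}{\bf Theorem}
\newtheorem{mylemma}{\bf Lemma}
\newtheorem{myproposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newenvironment{myproof}{\par\noindent\emph{Proof:} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmean}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
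\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\obs}{\widehat{\boldsymbol{\nu}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\herm}{^{\mathrm{H}}}
\newcommand{\rmax}{\rho_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{An Elementary Proof of Exact Blind Demixing\\ for Diffused Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several sparse signals, each diffused over its own graph by an unknown filter, are observed only through their sum. The main theorem of Iglesias Garcia, Segarra and Marques states that, for known supports and a random sampling model, nuclear norm minimization separates them with high probability. Its proof uses matrix Bernstein inequalities and a dual certificate built by golfing. We give a one-page proof that uses neither. Under the hypotheses of the theorem the linear constraints alone determine the solution, as we show by reading the equations one at a time. The only tools are a second moment bound, Markov's inequality, and the bound on the number of roots of a polynomial. The statement needs one correction. The original proof tacitly requires the sampled rows to be centered, and without some condition on their means the theorem is false. We assume a much weaker condition, which any family of admissible graphs satisfies for a suitable choice of eigenvector signs, and whose margin is optimal up to a constant factor. The parameter range and the probability bound are those of the original theorem.
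\end{abstract}

\section{Introduction}\label{S:intro}

A linear diffusion on a network can be described by a graph filter, which is a polynomial in a matrix attached to the graph \cite{sandryhaila}. If neither the polynomial nor the signal it acts on is known, recovering both from the output is a bilinear inverse problem \cite{segarra}. In blind demixing there are $R$ such diffusions, and only their sum is seen.

Iglesias Garcia, Segarra and Marques \cite{source} replace each pair of input and filter by its outer product, which makes the observation linear in the unknowns, and then minimize a sum of nuclear norms. Their Theorem~1 guarantees exact recovery on graphs with $N$ nodes with probability at least $1-N^{-\alpha+1}$, for $\alpha$ in an explicit range.\footnote{We follow the revision of \cite{source} dated April 2023. An earlier version does not assume known supports and has a different $\alpha_3$.} The proof checks five conditions: a local isometry, a bound on the coherence between sources, an operator norm bound, and two properties of a dual certificate. It imports several of the required estimates from \cite{segarra} and \cite{ling}.

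\medskip\noindent\textbf{Contributions.} We replace the five conditions by one, namely that the lifted observation map is injective, and we verify it from first principles. Suppose that a nonzero point solves the homogeneous equations read so far. Since a filter of low degree vanishes at few frequencies, some unread equation involves this point nontrivially. That equation has a fair chance of excluding the point, in which case the solution space loses a dimension. There are enough equations to bring the dimension down to zero. The argument needs no matrix concentration, dual certificate, partition of the frequencies or property of the nuclear norm, and it quotes no lemma from the literature.

We also correct the statement. Read literally, \cite[Theorem~1]{source} fails for two directed cycles (Proposition~\ref{P:sharp}), because its proof treats as centered certain random operators that need not be. We therefore make a hypothesis on the means explicit, as (AS4) below. It holds whenever those operators are centered, it can be met on all admissible graphs by changing signs of eigenvectors (Proposition~\ref{P:signs}), and its margin cannot be reduced by more than a constant factor.

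\medskip\noindent\textbf{Target applications.} The result concerns source localization problems in which the seed nodes are known but their values and the diffusion coefficients are not. In the regime of the theorem, it shows that linear least squares can replace the semidefinite program. Like \cite[Theorem~1]{source}, it addresses a randomized model of the observations.

\medskip\noindent\textbf{Related work.} The proof in \cite{source} descends from the analyses of blind deconvolution by Ahmed, Recht and Romberg \cite{ahmed} and of blind demixing by Ling and Strohmer \cite{ling}, later sharpened in \cite{jung}. These rely on the golfing scheme of Gross \cite{gross}. They allow fewer equations than lifted unknowns, a regime that is outside both \cite[Theorem~1]{source} and our method.

Closest to our approach is the work of Li, Lee and Bresler \cite[Lemma~3.1 and Theorem~3.4]{li}, who derive identifiability in blind deconvolution from full column rank of the lifted matrix. Their result is for Lebesgue-almost all bases, so it says nothing about the discrete distribution considered here. The sampling model and the function $\rho$ come from Segarra, Mateos, Marques and Ribeiro, who also exploit the Vandermonde structure to exclude rank-one null vectors \cite[Proposition~1]{segarra}. Bounding the rank of a random matrix by exposing its rows in turn is a classical method that goes back to Koml\'os \cite{komlos}. Exposure arguments for matrices with Vandermonde structure also appear in coding theory \cite{guo}. What we add is the observation that the hypotheses of \cite{source} force injectivity, together with an adaptive order of exposure that proves it.

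\medskip\noindent\textbf{Paper outline.} Sections~\ref{S:fund} and~\ref{S:problem} set up the model. Section~\ref{S:main} lists the assumptions and states the theorem. Section~\ref{S:degenerate} examines the added assumption and is not needed for the proof, which is given in full in the Appendix.\footnote{\textbf{Notational conventions:} We write $(\cdot)^\top$ for the transpose, $(\cdot)\herm$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_*$ for the nuclear norm. Logarithms are natural. Sources are indexed by $i,j,k\in\{1,\dots,R\}$ and frequencies by $n\in\{1,\dots,N\}$. We take $N\ge3$, since otherwise no $\alpha$ is admissible in the theorem.}

\section{Graph Filtering Preliminaries}\label{S:fund}

\subsection{Shifts and filters}
A graph on $N$ nodes is represented by a graph-shift operator (GSO) $\bS\in\mathbb{R}^{N\times N}$, for instance its adjacency matrix. A filter with $L\le N$ taps is a polynomial in $\bS$ of degree less than $L$. All GSOs below are normal and have distinct eigenvalues $\lambda_1,\dots,\lambda_N$. Thus $\bS=\bV\diag(\lambda_1,\dots,\lambda_N)\bV\herm$ with $\bV$ unitary. Each column of $\bV$ is determined only up to a scalar of modulus one.

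\subsection{Frequency domain}
Put $\bU:=\sqrt N\,\bV\herm$. Let the columns of $\bPsi\in\CC^{N\times L}$ be an orthonormal basis for the range of the Vandermonde matrix $(\lambda_n^{\,l})$, $0\le l<L$. Then
\begin{equation}\label{E:norm}
\bU\herm\bU=N\bI_N,\qquad \bPsi\herm\bPsi=\bI_L,
\end{equation}
which are the normalizations used in \cite{source}. The filter with frequency response $\bPsi\bh$ maps an input $\bx$ to an output with spectrum $\diag(\bPsi\bh)\bU\bx$.

For $\bz\ne\bzero$, the vector $\bPsi\bz$ lists the values of a nonzero polynomial of degree less than $L$ at $N$ distinct points. Hence
\begin{equation}\label{E:roots}
\bPsi\bz\ \text{ has at most $L-1$ zero entries if }\bz\ne\bzero.
\end{equation}

\section{Blind Demixing with Known Supports}\label{S:problem}

Source $i$ has a GSO $\bS_i$ with associated matrices $\bU_i$ and $\bPsi_i$, a nonzero filter $\bh_i$ with $L_i$ taps, and an input supported on a set $\Omega_i$ of $S_i\ge1$ nodes. The values of the input on $\Omega_i$ form a vector $\bs_i$. The observed spectrum is
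\begin{equation}\label{E:model}
\obs=\sum_{i=1}^R\diag(\bPsi_i\bh_i)\bA_i\bs_i,
\end{equation}
where $\bA_i\in\CC^{N\times S_i}$ is built from $\bU_i$ as described in (AS3) below. Let $\ba_{i,n}^\top$ and $\bpsi_{i,n}^\top$ be the $n$th rows of $\bA_i$ and $\bPsi_i$. For a tuple $\bZ=(\bZ_1,\dots,\bZ_R)$ with $\bZ_i\in\CC^{S_i\times L_i}$, define
\begin{equation}\label{E:operator}
[\cA(\bZ)]_n:=\sum_{i=1}^R\ba_{i,n}^\top\bZ_i\bpsi_{i,n},\qquad 1\le n\le N.
\end{equation}
Then $\obs=\cA(\bZ^{(*)})$ for the true tuple $\bZ_i^{(*)}=\bs_i\bh_i^\top$. We write
\begin{equation*}
L:=\max_i L_i,\qquad D:=\sum_{i=1}^R S_iL_i,
\end{equation*}
so that $D$ is the number of lifted unknowns. Demixing is the search
\begin{equation}\label{E:search}
\text{find }\bZ\quad\text{s. to}\quad \cA(\bZ)=\obs,\ \ \rank(\bZ_i)=1\ \ \forall i,
\end{equation}
and its convex relaxation is
\begin{equation}\label{E:convex}
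\min_{\bZ}\ \sum_{i=1}^R\|\bZ_i\|_*\quad\text{s. to}\quad\cA(\bZ)=\obs.
\end{equation}
The unknowns may be taken real or complex, as long as the true tuple is allowed.

\section{Exact Blind Demixing Via Injectivity}\label{S:main}

We first recall the parameters of \cite{source}. For matrices $\bA,\bB$ with rows $\ba_n^\top,\bb_n^\top$, let
\begin{align*}
\rho_{\bA}^{(k)}&:=\max_n\max_{|\Omega|=k}\|(\ba_n)_\Omega\|^2,\\
\kappa_{\bA,\bB}^{(k,k')}&:=\max_n\max_{|\Omega|=k,\,|\Omega'|=k'}\|(\ba_n)_\Omega\|\,\|(\bb_n)_{\Omega'}\|,
\end{align*}
where the subscript $\Omega$ restricts a vector to those coordinates. We abbreviate
\begin{gather*}
\rho_{U_i}:=\rho_{\bU_i}^{(S_i)},\quad \rho_{\Psi_i}:=\rho_{\bPsi_i}^{(L_i)},\quad
\kappa_{kj}:=\kappa_{\bU_k,\bU_j}^{(S_k,S_j)}\kappa_{\bPsi_k,\bPsi_j}^{(L_k,L_j)},\\
\rmax:=\max_i\rho_{U_i},\qquad \mu_{\max}^2:=\max_{i,n}\frac{N}{L_i}\|\bpsi_{i,n}\|^2.
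\end{gather*}
The statement also involves a filter coherence $\mu_h$, whose value plays no role in our proof.\footnote{For unit-norm filters, $\mu_h^2$ is the largest of the numbers $N|\bpsi_{i,n}\herm\bh_i|^2$ and $(Q^2/N)|\bpsi_{i,n}\herm\bF_{i,p}\bh_i|^2$. Here $\bF_{i,p}=(\sum_{\ell\in\Gamma_p}\bpsi_{i,\ell}\bpsi_{i,\ell}\herm)^{-1}$, where $\Gamma_p\ni n$ is a block of a partition of the frequencies chosen so that $\|\bF_{i,p}\|\le4N/(3Q)$. A single block corresponds to $Q=N$. By Cauchy--Schwarz, $\mu_h^2\le2\mu_{\max}^2L$. This bound is used only in Section~\ref{S:degenerate}.}

\subsection{Assumptions and their scope}\label{Ss:assumptions}

The first three assumptions are those of \cite{source}.

\smallskip\noindent\textbf{Assumption 1 (AS1)} Every $\bS_i$ is normal and has $N$ distinct eigenvalues.

\smallskip\noindent\textbf{Assumption 2 (AS2)} The sets $\Omega_i$ are given, so the unknown $\bZ_i$ has one row for each node of $\Omega_i$.

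\smallskip\noindent\textbf{Assumption 3 (AS3)} The observation is \eqref{E:model}, where the $RN$ vectors $\ba_{i,n}$ are independent and $\ba_{i,n}^\top$ is a uniformly random row of $\bU_i$, restricted to the columns in $\Omega_i$.

\smallskip
Three conventions above are taken from the appendix of \cite{source}. The first is the normalization of $\bPsi_i$ in \eqref{E:norm}. With the raw Vandermonde matrix, $\rho_{\Psi_i}\rho_{U_i}\ge1$ and the theorem is empty. The second is independence between sources, which is used to factor expectations in the proof of \cite[Lemma~2]{source}. The third is that the known supports are imposed in \eqref{E:convex}; see Remark~\ref{R:support}.

The last assumption concerns the mean rows $\bmean_i:=\EE\,\ba_{i,n}$. The number $\|\bmean_i\|$ is the cosine of the angle between the all-ones vector and the span of the columns of $\bU_i$ indexed by $\Omega_i$. In particular, $\|\bmean_i\|\le1$ always holds.

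\smallskip\noindent\textbf{Assumption 4 (AS4)} For all sources $i$, with at most one exception, $\|\bmean_i\|^2\le1-1/\log N$.

\smallskip
This condition is absent from the statement in \cite{source}, but the proof there uses a stronger one. In \cite[Lemma~2]{source} the matrix Bernstein inequality, which requires summands of mean zero, is applied for $j\ne k$ to the operators
\begin{equation*}
\bZ_k\mapsto\overline{\ba_{j,n}}\,\ba_{k,n}^\top\,\bZ_k\,\bpsi_{k,n}\bpsi_{j,n}\herm .
\end{equation*}
Their means are $\bZ_k\mapsto\overline{\bmean_j}\,\bmean_k^\top\bZ_k\bpsi_{k,n}\bpsi_{j,n}\herm$. These vanish for all $j\ne k$ exactly when $\bmean_i=\bzero$ with at most one exception, and then (AS4) holds.

\subsection{Main result}\label{Ss:result}

The following is \cite[Theorem~1]{source}, with (AS4) made explicit and with a value for the numerical constant $\cC$ that is left unspecified there.

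\begin{mytheorem}\label{T:main}
Assume (AS1)--(AS4), put $\cC=16$, and let $1\le\alpha\le\min\{\alpha_1,\alpha_2,\alpha_3\}$, where
\begin{align*}
\alpha_1&=\min_i\frac{3}{128}\big(\rho_{\Psi_i}\rho_{U_i}\log(2NL_iS_i)\big)^{-1},\\
\alpha_2&=\min_{j\ne k}\frac{9}{32}\,
\frac{\big(\rho_{\Psi_k}\rho_{\Psi_j}\max\{\rho_{U_k},\rho_{U_j}\}+\kappa_{kj}/R\big)^{-1}}{R^2\log(2N)},\\
\alpha_3&=\frac1{\cC}\min_i\frac{N}{R(\rmax+1)^2\max\{\mu_{\max}^2L_i,\mu_h^2S_i\}\log^2N}\\
&\qquad-\log R .
\end{align*}
Then, with probability at least $1-N^{-\alpha+1}$, the true tuple $\bZ^{(*)}$ is the unique solution of both the convex program \eqref{E:convex} and the search \eqref{E:search}. In fact, $1\le\alpha\le\alpha_3$ suffices.
\end{mytheorem}
\noindent\emph{Proof:} Given in the Appendix.

\smallskip
The proof yields more than the statement. Suppose that $\|\bmean_i\|^2\le1-\delta$ with at most one exception, where $0<\delta\le1$. By Lemma~\ref{L:kernel}, all inputs and filters are recovered simultaneously with probability at least $1-\eta$ as soon as
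\begin{equation}\label{E:sample}
N\ \ge\ L-1+\frac{8\rmax}{\delta}\Big(D\log2+\log\frac1\eta\Big).
\end{equation}
This condition involves none of $\rho_{\Psi_i}$, $\kappa_{kj}$, $\mu_{\max}$ and $\mu_h$. Of the eigenvalues it asks only that they be distinct.

\begin{remark}[Comparison with concentration arguments]\normalfont
The isometry and coherence estimates in \cite{source} are asserted on the whole of each space $\CC^{S_i\times L_i}$, with bounds $1/4$ and $1/(4R)$. Together they would give $\|\cA^*\cA-\bI\|\le1/2$, so the dual certificate could be dropped from that proof. What remains would still rest on matrix concentration \cite{tropp} and on bounds for the rows of $\bPsi_i$. Those tools control the smallest singular value of $\cA$. Exact recovery needs only the rank, which can be counted directly.
\end{remark}

\section{Blind Demixing with Degenerate Means}\label{S:degenerate}

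This section shows that (AS4) cannot be omitted, and that it excludes no graph.

\subsection{An ambiguity between two cycles}

\begin{myproposition}\label{P:sharp}
Fix $L\ge1$ and any value $\cC>0$ of the constant in $\alpha_3$. There is an $\varepsilon>0$ such that, for all large $N$, each of the following occurs in an instance with $R=2$ that satisfies (AS1)--(AS3) and has $\alpha:=\min\{\alpha_1,\alpha_2,\alpha_3\}\ge2$.
\begin{enumerate}
\item[(a)] With probability one, \eqref{E:convex} has several solutions.
\item[(b)] Both sources satisfy $\|\bmean_i\|^2\le1-\varepsilon/\log N$, yet \eqref{E:convex} has several solutions with probability greater than $N^{-\alpha+1}$.
\end{enumerate}
\end{myproposition}

\begin{myproof}
Let $\bS_1$ be the adjacency matrix of the directed $N$-cycle, $\bS_2=\bS_1^\top$, and $L_1=L_2=L$. Both spectra consist of the $N$th roots of unity. Listing them in the same order gives $\bPsi_1=\bPsi_2=N^{-1/2}(\lambda_n^{\,l})$. All entries of $\bU_1$ and $\bU_2$ have modulus one. Let each $\Omega_i$ be any single node, and fix an integer $0\le q\le N/2$. Choose the phases of the eigenvectors so that column $\Omega_i$ of $\bU_i$ has $q$ entries equal to $-1$ and the others equal to $1$. (For $q=0$ and $\Omega_i=\{1\}$, this gives the usual Fourier matrix and its conjugate.) Then
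\begin{equation*}
\|\bmean_i\|^2=(1-2q/N)^2\le1-2q/N .
\end{equation*}
For every $q$ we have $\rho_{U_i}=\mu_{\max}=1$, $\rho_{\Psi_i}=\kappa_{12}=L/N$ and $\mu_h^2\le2L$. So $\alpha_1$ and $\alpha_2$ are of order $N/\log N$, and $\alpha_3$ is of order $N/\log^2N$. For large $N$ it follows that $\alpha\ge2$ and $N^{-\alpha+1}\le e^{-cN/\log N}$, where $c>0$ depends only on $\cC$ and $L$.

Take $\bs_1=\bs_2=1$ and filters with $\bW:=(\bh_1+\bh_2)^\top\ne\bzero$. With probability $(1-q/N)^{2N}\ge e^{-4q}$, all the scalars $\ba_{i,n}$ equal $1$. The constraint in \eqref{E:convex} then reads $\bZ_1+\bZ_2=\bW$. By the triangle inequality, both $(\bW,\bzero)$ and $(\bzero,\bW)$ are minimizers. The choice $q=0$ proves (a). The choice $q=\lceil cN/(8\log N)\rceil$ proves (b) with $\varepsilon=c/4$.
\end{myproof}

\subsection{Removing the ambiguity}

The signs of the eigenvectors are not specified in \cite{source}. They affect the random model (AS3), but they change neither the graphs nor $\alpha_1,\alpha_2,\alpha_3$.

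\begin{myproposition}\label{P:signs}
For any GSOs satisfying (AS1) and any supports, the eigenvectors can be multiplied by signs so that $\|\bmean_i\|^2\le S_i/N$ for all $i$. If $\alpha_3\ge1$ with $\cC=16$, then (AS4) holds for this choice.
\end{myproposition}

\begin{myproof}
Let $\bu_1,\dots,\bu_N$ be the rows of $\bU_i$ restricted to $\Omega_i$. Choose signs $\sigma_n$ in turn so that the inner product of $\sigma_n\bu_n$ with $\sum_{\ell<n}\sigma_\ell\bu_\ell$ has nonpositive real part. The new mean satisfies
\begin{equation*}
N^2\|\bmean_i\|^2=\Big\|\sum_n\sigma_n\bu_n\Big\|^2\le\sum_n\|\bu_n\|^2=NS_i .
\end{equation*}
If $\alpha_3\ge1$, then \eqref{E:count} in the Appendix, which does not use (AS4), gives $N\ge16S_i\ge16$. Hence $S_i/N\le1/16\le1-1/\log N$.
\end{myproof}

\begin{remark}[The supports must be imposed]\label{R:support}\normalfont
Theorem~\ref{T:main} would fail if \eqref{E:convex} ranged over all $N\times L_i$ matrices. Take $R=L=1$, the directed cycle, and the first coordinate vector $\mathbf{e}_1$ as input, so that $\alpha=2$ is admissible for large $N$. The nuclear norm is now the Euclidean norm. With probability $(1-1/N)^N\ge1/4$, the constant row of $\bU$ is never drawn. The other rows annihilate the all-ones vector $\mathbf{1}$, so $\mathbf{e}_1-\mathbf{1}/N$ is then feasible and shorter than $\mathbf{e}_1$.
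\end{remark}

\section{Conclusions}\label{S:conclusions}

With known supports, the hypotheses of the demixing theorem of \cite{source} make the lifted linear system overdetermined. Once nearly constant rows are ruled out for all but one source, a count of dimensions shows that the system has a single solution with the stated probability. The count also gives the condition \eqref{E:sample}, which is free of the filter coherences. It gives no bound on the sensitivity to noise, and it does not reach the regime $N<D$, where the low rank of the solution must be used.

\appendix[Proof of Theorem~\ref{T:main}]

We reduce the theorem to the injectivity of $\cA$, study one equation in Lemma~\ref{L:one}, pass to all equations in Lemma~\ref{L:kernel}, and finally insert the hypothesis on $\alpha$. Throughout, $\delta\in(0,1]$ is such that $\|\bmean_i\|^2\le1-\delta$ with at most one exception. Under (AS4) we may take $\delta=1/\log N$.

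By \eqref{E:norm}, (AS3) and the definition of $\rmax$, for every fixed $\bv\in\CC^{S_i}$,
\begin{equation}\label{E:moments}
\EE|\ba_{i,n}^\top\bv|^2=\|\bv\|^2,\qquad|\ba_{i,n}^\top\bv|^2\le\rmax\|\bv\|^2 .
\end{equation}

\subsection{A sufficient condition}

The true tuple is feasible for \eqref{E:search} and \eqref{E:convex}. If $\ker\cA=\{\bzero\}$, neither problem has any other feasible point. It therefore suffices to show that $\PP(\ker\cA\ne\{\bzero\})\le N^{-\alpha+1}$.

\subsection{A single equation}

\begin{mylemma}\label{L:one}
Fix $n$ and vectors $\bv_i\in\CC^{S_i}$, not all zero. Then $X:=\sum_i\ba_{i,n}^\top\bv_i$ is nonzero with probability at least $p:=\delta/(4\rmax)$.
\end{mylemma}

\begin{myproof}
If $|X|^2\le M$ always, then $\EE|X|^2\le M\,\PP(X\ne0)$. When exactly one $\bv_i$ is nonzero, this and \eqref{E:moments} give $\PP(X\ne0)\ge1/\rmax\ge p$.

Otherwise there is a $j$ with $\bv_j\ne\bzero$ and $\|\bmean_j\|^2\le1-\delta$. Rescale $X$ so that $\|\bv_j\|=1$, and condition on the rows of the other sources. Then $X=\ba_{j,n}^\top\bv_j+c$ for a constant $c$. If $|c|>\sqrt{\rmax}$, then $X$ is never zero, by \eqref{E:moments}. If not, then $|X|^2\le4\rmax$, while
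\begin{equation*}
\EE|X|^2\ge\operatorname{Var}(X)=1-|\bmean_j^\top\bv_j|^2\ge\delta .
\end{equation*}
In both cases the conditional probability that $X\ne0$ is at least $p$.
\end{myproof}

\subsection{Reading the equations one at a time}

\begin{mylemma}\label{L:kernel}
With $T:=N-L+1$,
\begin{equation*}
\PP(\ker\cA\ne\{\bzero\})\le2^D\exp\Big(-\frac{\delta T}{8\rmax}\Big).
\end{equation*}
\end{mylemma}

\begin{myproof}
To \emph{read} equation $n$ is to reveal $\ba_{1,n},\dots,\ba_{R,n}$. We read $T$ distinct equations, choosing each one on the basis of those already read. Let $\cK_t$ be the space of tuples $\bZ$ with $[\cA(\bZ)]_n=0$ for the first $t$ indices $n$ read. Thus $\dim\cK_0=D$ and $\cK_t\supseteq\cK_{t+1}\supseteq\ker\cA$.

Let $t<T$, so that at least $L$ equations are unread. If $\cK_t=\{\bzero\}$, read the first of them. Otherwise select a nonzero $\bZ\in\cK_t$ by any fixed rule. Applying \eqref{E:roots} to a nonzero row of some $\bZ_j$ shows that $\bZ_j\bpsi_{j,n}=\bzero$ for at most $L-1$ indices $n$. Hence there is an unread $n$ with $\bZ_j\bpsi_{j,n}\ne\bzero$. Read the first such $n$.

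Conditionally on the first $t$ readings, $\bZ$ and $n$ are fixed, and the unread rows keep their original joint law. Lemma~\ref{L:one} with $\bv_i=\bZ_i\bpsi_{i,n}$ shows that $[\cA(\bZ)]_n\ne0$ with conditional probability at least $p$. In that event $\bZ\notin\cK_{t+1}$, so the dimension drops.

The quantity $w_t:=2^{\dim\cK_t}-1$ never increases, and a drop in dimension at least halves it. Therefore $\EE\,w_{t+1}\le(1-p/2)\,\EE\,w_t$, the case $w_t=0$ contributing nothing to either side. By Markov's inequality,
\begin{equation*}
\PP(\ker\cA\ne\{\bzero\})\le\PP(w_T\ge1)\le2^D(1-p/2)^T ,
\end{equation*}
and $1-p/2\le e^{-p/2}$ gives the claim.
\end{myproof}

\subsection{Inserting the hypothesis}

Taking traces in \eqref{E:norm} gives $S_i=\EE\|\ba_{i,n}\|^2\le\rmax$ and $\sum_n\|\bpsi_{i,n}\|^2=L_i$. Hence $D\le R\rmax L$ and $\mu_{\max}\ge1$. Using $\alpha\le\alpha_3$ at a source with $L_i=L$, we obtain
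\begin{equation}\label{E:count}
N\ge16\,\alpha R\rmax^2L\log^2N\ge16\,\alpha\rmax D\log^2N .
\end{equation}
In particular $N\ge2L$, so $T\ge N/2$. With $\delta=1/\log N$,
\begin{equation*}
\frac{\delta T}{8\rmax}\ge\frac{N}{16\rmax\log N}\ge\alpha D\log N .
\end{equation*}
Since $2N^{-\alpha}\le N^{-\alpha+1}\le1$ and $D\ge1$, Lemma~\ref{L:kernel} yields
\begin{equation*}
\PP(\ker\cA\ne\{\bzero\})\le(2N^{-\alpha})^D\le N^{-\alpha+1},
\end{equation*}
which proves Theorem~\ref{T:main}.\hfill$\blacksquare$

\end{document}
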